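# How simply can the quantum mixing time of random networks be bounded?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Luh and Roland bounded the mixing time of the quantum walk on the Erdős–Rényi network $G(n,p)$ using eigenvalue rigidity, eigenvector delocalization and tail bounds for eigenvalue gaps. We give a short proof whose only input from random matrix theory is the usual bound on the spectral norm. If $np(1-p)\ge\log^6n$ and the initial state is chosen independently of the network, then with probability $1-o(1)$ the walk mixes to accuracy $\epsilon$ within time $n^{3/2+o(1)}/(\epsilon\sqrt{p(1-p)})$. For $p$ bounded away from $1$ this is their main bound, on a wider range of $p$. For a walk started at a given node we gain a further factor $p$. The factor $(1-p)^{-1/2}$ is absent from their statement. We do not remove it, and we show that their key estimate is false without it.

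---

A quantum walk has no stationary distribution, but its position distribution converges once it is averaged over time. The time this takes is the *quantum mixing time* [1]. Chakraborty, Luh and Roland [2, 3] studied it on the network $G(n,p)$, in which each pair among $n$ nodes is joined independently with probability $p$. Their main result is that, with probability $1-o(1)$,

$$T_{\rm mix}=\widetilde{\mathcal O}\big(n^{5/2-2\phi}\sqrt p/\epsilon\big)=\widetilde{\mathcal O}\Big(\frac{n^{3/2}}{\epsilon\sqrt p}\Big),\qquad \phi=\frac{\log np}{2\log n}.\tag{1}$$

It is stated for $n^{-1/3}\le p\le1-n^{-1/3}$, and in the proof $\widetilde{\mathcal O}$ hides a factor $n^{o(1)}$. The case $p=1/2$ covers almost all networks.

That proof is the only one we know of. It rests on three substantial results: rigidity of the eigenvalues [4], delocalization of the eigenvectors [4, 5], and tail bounds for the eigenvalue gaps [6, 7]. In this letter, rigidity is replaced by one use of the Cauchy–Schwarz inequality, and delocalization by a random relabelling of the nodes. These two steps reduce the problem to an estimate on consecutive gaps. We prove that estimate as well, by two union bounds over integer vectors.

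Several ideas come from earlier work. Doliskani [8] uses a harmonic sum to bound the mixing time by the smallest gap, and our Eq. (4) is an averaged form of that argument. Relabelling has been used to prove eigenstate thermalization [9]. The passage from gaps to anti-concentration, by deleting a node, is that of Nguyen, Tao and Vu [6]. Treating nearly sparse vectors first and nearly integer vectors second is the method of Rudelson and Vershynin [10]. It was adapted to symmetric matrices in Ref. [11] and, with an iteration over scales, to sparse ones in Refs. [12, 7]. Reductions to integer vectors appear in Refs. [13, 14], and random subsets of coordinates in Ref. [15].

*Time-averaged mixing:* Let $A$ be the adjacency matrix of $G(n,p)$. As in Ref. [2], the Hamiltonian is $\bar A=A/(np)$. It has eigenvalues $\lambda_1\le\dots\le\lambda_n$ and real orthonormal eigenvectors $v_i$. For a unit vector $\psi_0\in\mathbb C^n$ and a node $f$, put

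$$P_f(T)=\frac1T\int_0^T|\langle f|e^{-\mathrm i\bar At}|\psi_0\rangle|^2\,\mathrm dt,\qquad D(P_T)=\sum_f|P_f(T)-P_f(\infty)|.\tag{2}$$

The mixing time $T_{\rm mix}$ is the infimum of the $T_0$ such that $D(P_T)\le\epsilon$ for all $T\ge T_0$. Write $a_i=\langle v_i|\psi_0\rangle$. When the spectrum is simple, a standard computation (Lemma 1 in the Supplemental Material) gives

$$T_{\rm mix}\le\frac4\epsilon\sum_{i<j}\frac{|a_i||a_j|}{\lambda_j-\lambda_i}.\tag{3}$$

Following Ref. [2], let $\delta_i=\lambda_{i+1}-\lambda_i$, $\Sigma_r=\sum_{i=1}^{n-r}(\lambda_{i+r}-\lambda_i)^{-1}$ and $\Sigma=\sum_{r=1}^{n-1}\Sigma_r$. Rigidity is used there to pass from $\Sigma_1$ to $\Sigma$. But for any simple spectrum, Cauchy–Schwarz gives

$$\frac1{\lambda_{i+r}-\lambda_i}=\frac1{\delta_i+\dots+\delta_{i+r-1}}\le\frac1{r^2}\Big(\frac1{\delta_i}+\dots+\frac1{\delta_{i+r-1}}\Big).$$

When we sum over $i$, each gap occurs at most $r$ times. Hence

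$$\Sigma_r\le\Sigma_1/r,\qquad \Sigma\le(1+\log n)\,\Sigma_1.\tag{4}$$

*The bound for $G(n,p)$:* Let $q=1-p$ and $d=npq$, and let $s=n^{-1/2}(1,\dots,1)$ be the uniform superposition.

**Theorem.** *Suppose that $d\ge\log^6n$, and put $\Lambda=n^{C/\log d}\log^6n$, where $C$ is a sufficiently large absolute constant.*

*(a) Let $\psi_0$ be any state chosen independently of the network. With probability $1-o(1)$, for all $\epsilon>0$,*

$$T_{\rm mix}\le\frac{\Lambda n^{3/2}}{\epsilon\sqrt{pq}}\Big(p+q|\langle s|\psi_0\rangle|^2\Big)\le\frac{\Lambda n^{3/2}}{\epsilon\sqrt{pq}}.\tag{5}$$

*(b) With probability $1-o(1)$, simultaneously for all states $\psi_0$ and all $\epsilon>0$,*

$$T_{\rm mix}\le\frac{\kappa\Lambda n^{3/2}}{\epsilon}\sqrt{\frac pq},\qquad\kappa=\max\Big\{1,\;n\max_{i<n}|a_i|^2\Big\}.\tag{6}$$

The factor $\Lambda$ is always $n^{o(1)}$, and it is $\mathcal O(\log^6n)$ in the range of Eq. (1). The table compares the bounds on $\epsilon T_{\rm mix}$, up to factors $n^{o(1)}$. In it, $c>0$ is any constant.

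| Range of $p$ | Ref. [2] | Any fixed state | A fixed node |
|---|---|---|---|
| constant in $(0,1)$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| $n^{-1/3}\le p\le1-c$ | $n^{3/2}/\sqrt p$ | $n^{3/2}/\sqrt p$ | $n^{3/2}\sqrt p$ |
| $\log^8(n)/n\le p<n^{-1/3}$ | $n^{5/2}\sqrt p$ | $n^{3/2}/\sqrt p$ | $n^{3/2}\sqrt p$ |

Our statement differs from that of Ref. [2] in two respects.

The first is the initial state. Ref. [2] calls it arbitrary, but the proof there uses $|a_i|\le n^{-1/2+o(1)}$, which is verified for states localized at a node. Part (b) covers every state with this property. Part (a) needs no assumption on the overlaps.

The second is the factor $q^{-1/2}$, which matters only when $1-p$ is polynomially small. In that corner our bound is weaker than the printed Eq. (1), but Ref. [2] does not establish Eq. (1) there either. At $p=1-n^{-1/3}$ its bounds on $\Sigma_1$ and $\Sigma$ are false, and so is Eq. (1) if all initial states are allowed (Remark 7). For states fixed in advance, whether the factor can be removed remains open.

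The proof goes as follows. Relabelling the nodes at random preserves both the law of the network and its spectrum. It makes the mean of $|a_i|^2$ at most $1/(n-1)+\mathcal O(q/np)$ for every $i<n$. By Eqs. (3) and (4), it then suffices to show that

$$\Sigma_1\le n^{5/2+o(1)}\sqrt{p/q}.\tag{7}$$

Now delete a node. A small gap forces an eigenvector of the remaining network to be nearly orthogonal to the deleted column, which is independent of it. This is unlikely unless some large multiple of the eigenvector is close to an integer vector $z$. In that case the integer vector $Az$ is close to the span of $z$ and $s$, and we exclude this by counting the pairs $(z,Az)$.

*Discussion:* The $n^{3/2}$ bound does not depend on the semicircle law at any scale. The width of the spectrum, the symmetry of the model and the anti-concentration of Bernoulli sums are enough. The gap estimate is shorter than those of Refs. [6, 7] because only polynomially small scales matter here, and because a random set of columns replaces the regularized least common denominator and its nets. We make no claim that the exponent $3/2$ is optimal.

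---

# Supplemental Material

Throughout, $n$ is large, and $c,C>0$ are absolute constants that may change from line to line. Numbered constants are fixed. We write $\ell=\log n$ and $\sigma=\sqrt{pq}$, so that $d=n\sigma^2$. Unmarked norms are Euclidean or spectral.

## I. Bounding the mixing time by eigenvalue gaps

**Lemma 1** (Dephasing [1, 2]). *If $\bar A$ has simple spectrum, then Eq. (3) holds.*

**Proof.** Expanding in the eigenbasis,

$$P_f(T)-P_f(\infty)=\sum_{i\ne j}a_i\overline{a_j}\,v_i(f)v_j(f)\,\frac1T\int_0^Te^{-\mathrm i(\lambda_i-\lambda_j)t}\,\mathrm dt .$$

The integral has modulus at most $2/|\lambda_i-\lambda_j|$. Sum over $f$ and use $\sum_f|v_i(f)v_j(f)|\le1$. $\square$

## II. Eigenvectors of Erdős–Rényi random networks

In this section we assume only $d\ge\ell^6/2$, so that the results also apply after a node is deleted. We quote two facts.

* *Spectral norm* ([16], Theorem 5.2). If $np\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{np}$ with probability at least $1-n^{-4}$.
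* *Esseen's inequality* [17]. For a real random variable $\xi$ and $t>0$, we have $\mathbb P(|\xi|\le t)\le Ct\int_{-1/t}^{1/t}|\mathbb Ee^{2\pi\mathrm i\theta\xi}|\,\mathrm d\theta$.

Let $\mathbf 1=(1,\dots,1)$ and $W=A-p\mathbf 1\mathbf 1^{\mathsf T}$. By the first fact, applied to the complementary network if $p>1/2$,

$$\|W\|\le C_0\sqrt d\tag{S1}$$

with probability at least $1-n^{-4}$. A real eigenvector of $A$ is a *bulk eigenvector* if its eigenvalue has modulus at most $C_0\sqrt d$. Under (S1), Weyl's inequality shows that $v_1,\dots,v_{n-1}$ are bulk eigenvectors. It also gives $\delta_{n-1}\ge1/2$, since $\sqrt d=o(np)$.

Write $\operatorname{dist}(x)$ for the distance from a number or vector $x$ to the integer lattice. Let $x$ be a bulk eigenvector of any length, with eigenvalue $\mu$, and let $z$ be a nearest integer vector. Under (S1),

$$Az=\mu z+b\mathbf 1+\eta,\qquad|\mu|,|b|\le n,\qquad\|\eta\|\le2C_0\sqrt d\,\operatorname{dist}(x).\tag{S2}$$

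Indeed, take $b=p\langle\mathbf 1,z-x\rangle$ and $\eta=(W-\mu)(z-x)$.

The characteristic function $\varphi(t)=q+pe^{2\pi\mathrm it}$ of one edge satisfies

$$|\varphi(t)|^2=1-2\sigma^2(1-\cos2\pi t),\qquad\text{hence}\qquad|\varphi(t)|\le1-8\sigma^2\operatorname{dist}(t)^2.\tag{S3}$$

We first show that bulk eigenvectors carry weight on small coordinates. To measure this, put $N_x(t)=\sum_j\min\{x_j^2,t^2\}$. This function of $t$ is continuous and nondecreasing, while $N_x(t)/t^2$ is nonincreasing.

**Lemma 2** (Bulk eigenvectors are spread). *There are a constant $c_1\in(0,1)$ and a number $R=n^{C/\log d}$ such that the following holds with probability $1-\mathcal O(n^{-4})$. The bound (S1) is valid, and every bulk eigenvector has a multiple $w$ with*

$$\|w\|\le R,\qquad N_w(\sigma)=1,\qquad\operatorname{dist}(\theta w)\ge c_1\theta\quad\text{for }0<\theta\le\theta_1:=c_1\sqrt{n/\ell}.\tag{S4}$$

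**Proof.** Put $K=\sqrt{d/\ell}$, so that $\sigma^2/K^2=\ell/n$.

*Step 1: a union bound.* Let $z\in\mathbb Z^n$ have $k$ nonzero entries, where $1\le k\le n/2$. Fix $\lfloor n/4\rfloor$ disjoint pairs $(f,f')$ of nodes outside its support. The differences $Y=(Az)_f-(Az)_{f'}$ involve disjoint sets of edges, so they are independent. If $g$ is a standard Gaussian variable, (S3) gives

$$\mathbb Ee^{-Y^2/(2K^2)}=\mathbb E_g\mathbb E\,e^{\mathrm igY/K}\le\mathbb E_ge^{-Z},\qquad Z=2\sigma^2\sum_j\big(1-\cos(gz_j/K)\big).$$

Let $\nu=\sigma^2N_z(K)/K^2=\ell N_z(K)/n$. Then

$$\mathbb EZ=2\sigma^2\sum_j\big(1-e^{-z_j^2/(2K^2)}\big)\ge\nu/2,\qquad 0\le Z\le(4+g^2)\nu .$$

By the Paley–Zygmund inequality, $\mathbb P(Z\ge\nu/4)\ge c$. Therefore $\mathbb Ee^{-Z}\le1-c(1-e^{-\nu/4})\le e^{-c\min\{\nu,1\}}$. Multiply over the pairs and apply Markov's inequality. Except with probability $n^{-8k}$, we get

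$$\sum_{\text{pairs}}\frac{Y^2}{2K^2}\ge c\min\{\ell N_z(K),n\}-8k\ell.\tag{S5}$$

For each $k$, at most $(2n^3)^k$ such vectors have $\|z\|_\infty\le n^2$. So with probability $1-\mathcal O(n^{-4})$, (S1) holds and (S5) holds for all of them. Assume this from now on. For $z=0$, (S5) is trivial.

*Step 2: comparing two scales.* Let $u$ be a unit bulk eigenvector, let $1/n\le t\le1$, and put $x=Ku/t$. We claim that, for a constant $c_2\in(0,1/8]$,

$$N_x(1)\ge c_2\min\{N_x(K),n/\ell\}.$$

We may assume $N_x(1)\le n/8$. A nearest integer vector $z$ then has $k\le4N_x(1)\le n/2$ nonzero entries, and $\|x-z\|^2\le N_x(1)$. In (S2), the terms $\mu z$ and $b\mathbf 1$ contribute nothing to the differences $Y$. So the left side of (S5) is at most $\|\eta\|^2/K^2\le C\ell N_x(1)$. It follows that $\min\{N_z(K),n/\ell\}\le CN_x(1)$. Since $N_x(K)\le2N_z(K)+2N_x(1)$, the claim holds. After rescaling, it reads

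$$N_u(t/K)\ge c_2\min\{N_u(t),t^2/\sigma^2\}.\tag{S6}$$

*Step 3: iteration.* Let $\tau$ be the least $t\in[1/n,1]$ with $N_u(t)\le t^2/\sigma^2$. It exists because $N_u(1)=1$. The same inequality holds on all of $[\tau,1]$, so $N_u(t/K)\ge c_2N_u(t)$ there. Starting from $t=1$, we pass below $\tau$ after at most $1+\ell/\log K\le4\ell/\log d$ divisions by $K$. Hence

$$N_u(\tau)\ge c_2^{4\ell/\log d}=:R^{-2}.$$

If $\tau=1/n$, this would give $R^{-2}\le1/(nd)$, which is false because $R=n^{o(1)}$. So $N_u(\tau)=\tau^2/\sigma^2$ by continuity. Thus $w=\sigma u/\tau$ satisfies

$$\|w\|\le R,\qquad N_w(\sigma)=1,\qquad N_w(\sigma/K)\ge c_2.$$

Take $c_1=\sqrt{c_2/8}$ and $0<\theta\le\theta_1$. Since $N_w(\sigma)=1$, at most $\max\{4\theta^2,\sigma^{-2}\}$ coordinates have $|\theta w_j|>1/2$. Each contributes at most $\ell/n$ to $N_w(\sigma/K)$, for a total of at most $\max\{4c_1^2,\ell/d\}\le c_2/2$. The other coordinates therefore have $\sum w_j^2\ge c_2/2$. For them $\operatorname{dist}(\theta w_j)=\theta|w_j|$, so $\operatorname{dist}(\theta w)\ge c_1\theta$. $\square$

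The next lemma shows that, once $\theta w$ has left the lattice, it does not come back for polynomially large $\theta$. Put

$$L=2\ell/\sigma,\qquad\theta_0=2L/c_1,\qquad\text{so that}\qquad\theta_0/\theta_1\le C\ell^{3/2}/\sqrt d=o(1).$$

**Lemma 3** (No return to the lattice). *With probability $1-\mathcal O(n^{-4})$, every bulk eigenvector $w$ that obeys (S4) satisfies*

$$\operatorname{dist}(\theta w)>L\qquad\text{for }\theta_0\le\theta\le n^4.\tag{S7}$$

**Proof.** Consider any $w\in\mathbb R^n$ that obeys (S4) and violates (S7). Let $\theta\ge\theta_0$ be least with $\operatorname{dist}(\theta w)\le L$, and let $z$ be an integer vector nearest to $\theta w$. By (S4), $\theta>\theta_1$. For each integer $m\in[\theta_1,n^4]$, let $\mathcal Z_m$ be the set of all $z$ that arise in this way with $\lceil\theta\rceil=m$. These sets are deterministic.

By comparing volumes, a ball of radius $h$ in $\mathbb R^n$ contains at most $(C+Ch/\sqrt n)^n$ integer points. We use this twice.

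*Counting $z$.* Rounding gives $|z_j|\le2m|w_j|$, so $\|z\|\le n^5$. Since $N_w(\sigma)=1$, at most $\sigma^{-2}=n/d$ coordinates have $|w_j|>\sigma$, and on the other coordinates $z$ has norm at most $2m$. As $\theta_1\le\min\{m,\sqrt n\}$,

$$|\mathcal Z_m|\le2^n(3n^5)^{n/d}(C+Cm/\sqrt n)^n\le(Cm/\theta_1)^n.\tag{S8}$$

*Counting $Az$.* Suppose that (S1) holds and $w$ is a bulk eigenvector. Apply (S2) to $x=\theta w$, and round $\mu$ and $b$ to multiples of $n^{-6}$. Then $Az$ lies in one of $\mathcal O(n^{14})$ balls, determined by $z$, of radius $2C_0\sqrt d\,L+1\le C\ell\sqrt n$. So $Az$ belongs to a list of at most $(C\ell)^n$ integer vectors $y$, and this list depends only on $z$.

*The probability that $Az=y$.* Fix $z\in\mathcal Z_m$, a pair $(w,\theta)$ producing it, and $y\in\mathbb Z^n$. By the minimality of $\theta$,

$$\operatorname{dist}(tz)\ge\operatorname{dist}(t\theta w)-|t|L\ge L/2\qquad\text{for }\theta_0/\theta\le|t|\le1/2.$$

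For a set $U$ of nodes, put $\rho_U=\int_{-1/2}^{1/2}\prod_{j\in U}|\varphi(tz_j)|\,\mathrm dt$. Choose $U$ by including each node independently with probability $1/\ell$. By (S3),

$$\mathbb E\rho_U\le\int_{-1/2}^{1/2}e^{-8\sigma^2\operatorname{dist}(tz)^2/\ell}\,\mathrm dt\le\frac{2\theta_0}\theta+n^{-8}\le\frac{5\theta_0}m.$$

By Markov's inequality, we can fix a set $U$ with $|U|\le3n/\ell$ and $\rho_U\le15\theta_0/m$.

Condition on all edges except those between $U$ and its complement. The coordinates $(Az)_f$ with $f\notin U$ are then independent. By Fourier inversion, each takes any given value with probability at most $\rho_U$. Since $15\theta_0/m\ge n^{-4}$ and $n^{4|U|}\le e^{12n}$,

$$\mathbb P(Az=y)\le(15\theta_0/m)^{n-|U|}\le(C\theta_0/m)^n.\tag{S9}$$

Now sum over $m$, $z$ and $y$. The powers of $m$ in (S8) and (S9) cancel. So the probability that (S1) holds and the conclusion fails is at most

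$$n^4\big(C\ell\theta_0/\theta_1\big)^n\le n^4\big(C\ell^{5/2}/\sqrt d\big)^n\le e^{-n}.\qquad\square$$

**Corollary 4** (Anti-concentration). *Let $X$ be a vector of independent Bernoulli$(p)$ variables, independent of $A$. With probability $1-\mathcal O(n^{-4})$, (S1) holds and every unit bulk eigenvector $u$ satisfies*

$$\|u\|_1\ge\frac cR\sqrt{\frac n\ell},\qquad\mathbb P_X\big(|\langle u,X\rangle|\le t\big)\le\frac{CR\ell}{\sigma}\,t\quad\text{for all }t\ge n^{-4}.\tag{S10}$$

**Proof.** Take a multiple $w$ of $u$ satisfying (S4) and (S7). The first bound follows from

$$c_1^2\theta_1^2\le\operatorname{dist}(\theta_1w)^2\le\theta_1\|w\|_1\le\theta_1R\|u\|_1 .$$

By (S3) and (S7), $|\mathbb E_Xe^{2\pi\mathrm i\theta\langle w,X\rangle}|\le e^{-8\sigma^2L^2}\le n^{-4}$ for $\theta_0\le|\theta|\le n^4$. Esseen's inequality then gives

$$\mathbb P_X(|\langle u,X\rangle|\le t)\le\mathbb P_X(|\langle w,X\rangle|\le Rt)\le C(Rt\theta_0+n^{-4})\le CR\ell t/\sigma.\qquad\square$$

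## III. Upper bounds on $\Sigma_1$ and $\Sigma$

From here on, $d\ge\ell^6$.

**Lemma 5** (Sums of inverse gaps). *With probability $1-o(1)$, the spectrum of $\bar A$ is simple and*

$$\Sigma_1\le R^2\ell^4n^{5/2}\sqrt{p/q},\qquad\Sigma\le2R^2\ell^5n^{5/2}\sqrt{p/q}.\tag{S11}$$

**Proof.** Let $A^{(f)}$ be the adjacency matrix with node $f$ deleted. Let $\mu_1\le\dots\le\mu_{n-1}$ be its eigenvalues, with unit eigenvectors $u_i$ chosen as functions of $A^{(f)}$ alone. Let $X$ be column $f$ of $A$ without its diagonal entry, which is independent of $A^{(f)}$. For $i\le n-2$, put $\xi_{i,f}=|\langle u_i,X\rangle|$.

If $v_i'$ is $v_i$ without coordinate $f$, the eigenvalue equation gives $v_i(f)X=(np\lambda_i-A^{(f)})v_i'$. Take the inner product with $u_i$, and use Cauchy interlacing, $np\lambda_i\le\mu_i\le np\lambda_{i+1}$. This yields

$$|v_i(f)|\,\xi_{i,f}\le np\,\delta_i.\tag{S12}$$

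Apply Corollary 4 to $A^{(f)}$. Including its failure probability, we get $\mathbb P(\xi_{i,f}\le t)\le Bt$ for $t\ge n^{-4}$, where $B=CR\ell/\sigma\le n$. So with probability $1-o(1)$, all the $\xi_{i,f}$ exceed $n^{-4}$. Moreover,

$$\mathbb E\min\{\xi_{i,f}^{-1},n^4\}\le1+\int_1^{n^4}\frac By\,\mathrm dy\le5B\ell .$$

By Markov's inequality, $\sum_{i,f}\xi_{i,f}^{-1}\le n^2B\ell^2$ with probability $1-o(1)$.

On this event, (S12) shows that $\delta_i>0$ and $\|v_i\|_1/\delta_i\le np\sum_f\xi_{i,f}^{-1}$. Using the first bound of (S10) for $A$ itself,

$$\sum_{i\le n-2}\frac1{\delta_i}\le CR\sqrt{\ell/n}\cdot np\cdot n^2B\ell^2\le CR^2\ell^{7/2}n^{5/2}\sqrt{p/q}.$$

The last gap is at least $1/2$. This proves the bound on $\Sigma_1$, and Eq. (4) gives the bound on $\Sigma$. $\square$

## IV. Quantum mixing time for $G(n,p)$

**Proof of the Theorem.** Work on the event that (S1) and the conclusion of Lemma 5 hold. The terms with $j=n$ in the sum of Eq. (3) add up to at most $2\sum_i|a_i|\le2\sqrt n$. Thus

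$$\epsilon T_{\rm mix}\le8\sqrt n+4S,\qquad S=\sum_{i<j<n}\frac{|a_i||a_j|}{\lambda_j-\lambda_i}.\tag{S13}$$

The first term is harmless, since $\sqrt n\le n^{3/2}\sqrt{p/q}$. Constants and the factor $R^2$ can be absorbed into $\Lambda$, since $d\le n$. Part (b) now follows from $S\le\kappa\Sigma/n$ and (S11).

For part (a), fix $\psi_0$ and let $\Pi$ be an independent, uniformly random permutation matrix. The matrix $\Pi A\Pi^{\mathsf T}$ has the same law as $A$, so it suffices to bound its mixing time. It has the same eigenvalues as $A$, with eigenvectors $\Pi v_i$. So (S13) applies with $a_i=\langle\Pi v_i|\psi_0\rangle$.

Condition on $A$. The average of $|\Pi v_i\rangle\langle\Pi v_i|$ has trace $1$ and commutes with all permutations. It therefore equals

$$\alpha_i|s\rangle\langle s|+\frac{1-\alpha_i}{n-1}\big(I-|s\rangle\langle s|\big),\qquad\alpha_i=\langle s|v_i\rangle^2.$$

For $i<n$, the identity $np\langle s|v_i\rangle s=(np\lambda_i-W)v_i$ and (S1) give $\alpha_i\le4C_0^2q/(np)$. Hence

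$$\mathbb E_\Pi|a_i|^2\le\beta:=\frac C{np}\Big(p+q|\langle s|\psi_0\rangle|^2\Big).$$

By Cauchy–Schwarz, $\mathbb E_\Pi S\le\beta\Sigma$. So $S\le\ell\beta\Sigma$ with probability at least $1-1/\ell$. Inserting this and (S11) into (S13) proves Eq. (5). $\square$

The proof is complete. The following remarks serve only to compare it with Ref. [2].

**Remark 6** (All starting nodes at once). Part (a) treats each prescribed starting node, and hence all but $o(n)$ nodes of a typical network. To include every node, one can combine part (b) with the delocalization theorem of Ref. [5]. For $p\ge\log^6(n)/n$ bounded away from $1$, that theorem gives $\max_i\|v_i\|_\infty\le n^{-1/2+o(1)}$ with probability $1-o(1)$. Then $\kappa=n^{o(1)}$ for every node, and $T_{\rm mix}\le n^{3/2+o(1)}\sqrt p/\epsilon$ for all of them together.

**Remark 7** (The factor $q^{-1/2}$). Let $p=1-n^{-1/3}$, and work on the events of Corollary 4 and Lemma 5. By (S1), $\lambda_{n-1}-\lambda_1\le Cn^{-2/3}$. Cauchy–Schwarz gives

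$$\Sigma\ge\Sigma_1\ge\frac{(n-2)^2}{\lambda_{n-1}-\lambda_1}\ge cn^{8/3}.$$

This contradicts the bound $n^{5/2+o(1)}$ asserted in Eqs. (6) and (9) of Ref. [2].

Equation (1) itself fails at this $p$ for a state that depends on the network. Here $R=\mathcal O(1)$, so (S10) provides an integer $k=\mathcal O(\ell)$ with $\|v_i\|_1\ge\sqrt{2n/k}$ for all $i<n$. Some $k$ consecutive eigenvalues among $\lambda_1,\dots,\lambda_{n-1}$ lie in an interval of length $Ckn^{-5/3}$. Summing over these $k$ indices,

$$\sum_f\Big(\sum_i|v_i(f)|\Big)^2\ge\frac1n\Big(\sum_i\|v_i\|_1\Big)^2\ge2k .$$

The diagonal terms contribute $k$, so two of the indices, $i<j$, satisfy $\sum_f|v_i(f)v_j(f)|\ge1/k$. Take $\psi_0=(v_i+v_j)/\sqrt2$ and $\omega=\lambda_j-\lambda_i$. Then $D(P_T)\ge|\sin\omega T|/(k\omega T)$, which exceeds $\epsilon=1/(2k)$ at $T=\pi/(2\omega)$. Therefore $\epsilon T_{\rm mix}\ge cn^{5/3}/\log^2n$.
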